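# THE COST OF RARE-EVENT SIMULATION WHEN THE BLACK BOX SEES THE WHOLE PATH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Under regularity conditions, the tail probability of an unknown function of a sum of $n$ i.i.d. light-tailed variables can be estimated from polynomially many noisy evaluations, provided its slope lies between known constants $0<\gamma_1<\gamma_2$. We ask what happens if the function obeys these slope bounds in each summand but need not be a function of the sum. For probabilities as small as $p$, with $1\ll\log(1/p)\ll n$, we show that the minimax number of evaluations for a fixed relative mean square error below one is $p^{-\rho+o(1)}$, where $\rho=(\sqrt{\gamma_2}-\sqrt{\gamma_1})^2/(\sqrt{\gamma_2}+\sqrt{\gamma_1})^2$. The exponent is the same for every nondegenerate light-tailed law, and splitting achieves it. For single-stage schemes in the same regime, the optimal exponent is $(\gamma_2-\gamma_1)^2/(\gamma_2+\gamma_1)^2$, and exponential tilting achieves it. At any level proportional to $n$, under a steepness condition, the worst-case cost is exponential in $n$.

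## 1 INTRODUCTION

Efficient rare-event simulation rests on knowing how the event happens. An importance sampler that overlooks one of the likely ways can do worse than crude Monte Carlo (Glasserman and Wang 1997). When part of the model is a black box, this knowledge must be bought with evaluations, and one would like to know how many.

Lam (2012) studied the issue for $P(\mu(S_n)>cn)$, where $S_n=U_1+\dots+U_n$ is a random walk and $\mu$ is observed only with noise. Assuming $\gamma_1\le\mu'\le\gamma_2$, he showed that root finding followed by exponential tilting gives a small relative error at polynomial cost, uniformly in $\mu$.

Two pieces of prior knowledge enter this result. One is the bound on the sensitivity of the output to each increment. The other is that the output depends on the increments only through their sum. In Lam's motivating example, an option portfolio, the second fails as soon as one contract is path dependent, while the first may survive. For instance, one share together with an Asian or a lookback call has all its sensitivities in $[1,2]$.

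We therefore keep the slope bounds and drop the sum. With $U=(U_1,\dots,U_n)$ and a given level $y$, the target is

$$p(\mu)=P(\mu(U)>y). \tag{1}$$

The $k$-th evaluation, at an input $x\in\mathbb R^n$ of our choice, returns $\mu(x)+Z_k(x)$. Our assumptions are as follows.

**Assumption 1 (Slopes)** Increasing any one coordinate of $u$ by $d>0$ increases $\mu(u)$ by an amount in $[\gamma_1d,\gamma_2d]$. The constants $0<\gamma_1<\gamma_2$ are known.

**Assumption 2 (Light Tail)** The $U_i$ are i.i.d. with a known law $\pi$ of mean zero and variance one, and $\psi(\theta)=\log Ee^{\theta U_1}$ is finite near zero.

**Assumption 3 (Noise)** The $Z_k(\cdot)$ are i.i.d. random functions whose law does not depend on $\mu$. There are constants $c_1,c_2>0$, independent of $n$ and $x$, such that $EZ_k(x)=0$ and $Ee^{\theta Z_k(x)}\le c_1$ for $|\theta|\le c_2$.

Let $\Sigma_n$ be the class of functions satisfying Assumption 1. The unit variance is only a normalization. The law $\pi$ may be discrete, and the noise may be zero.

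We find that the cost becomes a power of $1/p$, and we identify the power when $1\ll\log(1/p)\ll n$. It depends only on $\gamma_2/\gamma_1$. We also identify the larger power paid by schemes that choose all inputs in advance.

Earlier work on multivariate black boxes includes Huang, Lam, and Zhao (2018) and Arief et al. (2021). The latter learn approximations of a monotone rare-event set and estimate bounds on its probability efficiently. They also point to the lack of efficiency guarantees for adaptive splitting that account for its Markov moves. Our results concern the probability itself, count every evaluation, and include lower bounds over all algorithms. Closest in spirit is the recent preprint *The Dimension-Free Query Complexity of Exact Gaussian Tilting* (2026), on sampling from a Gaussian law tilted by a Lipschitz black box. There too the hard examples hide a region of substantial mass. Here the input law is general, the constraint is coordinatewise, and the cost is measured against the rarity of an event.

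Several of our tools are borrowed. For splitting, see Glasserman et al. (1999), Au and Beck (2001), and Dean and Dupuis (2009). Embedding a monotone model in an increasing family and splitting on the critical parameter is an idea from network reliability (Elperin, Gertsbakh, and Lomonosov 1991; Botev et al. 2013). Our main estimate, Theorem 4, combines the exponential weights of Davies (1987) with the tensorization argument of Bonami (1970) and Beckner (1975). Amenta and Teuwen (2016) study related off-diagonal bounds in the Gaussian case. That variances govern isoperimetry at moderate scales in product spaces goes back to Alon, Boppana, and Spencer (1998). Hiding a direction from an oracle is a standard device (Nemirovsky and Yudin 1983).

Section 2 gives the procedure and the criterion, and Section 3 states the results. Section 4 discusses their limits. The proofs are in Section 5.

## 2 SPLITTING PROCEDURE AND EFFICIENCY CRITERION

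A *scheme* chooses inputs, possibly at random and in the light of earlier outputs, then stops and reports an estimate $\hat p$. A *stage* is a group of evaluations whose inputs are all chosen before any of their outputs is seen. We use the worst-case criterion of Lam (2012), with a rarity parameter $L$.

**Definition 1** Fix $\epsilon\in(0,1)$ and let $\Sigma_n(L)=\{\mu\in\Sigma_n:p(\mu)\ge e^{-L}\}$. Consider the schemes that satisfy

$$\frac{E(\hat p-p(\mu))^2}{p(\mu)^2}\le\epsilon \tag{2}$$

for all $\mu\in\Sigma_n(L)$. Let $N(n,L)$ be the infimum, over these schemes, of the worst-case expected number of evaluations on $\Sigma_n(L)$. Let $N_1(n,L)$ be the same infimum over single-stage schemes.

Throughout, we write $p=p(\mu)$ and

$$\omega=\frac{2\sqrt{\gamma_1\gamma_2}}{\gamma_1+\gamma_2},\qquad \rho=\frac{1-\omega}{1+\omega},\qquad \rho_1=1-\omega^2,\qquad \tau=\sqrt{\frac{2L}{n}}.$$

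**Tilts and moves.** For $|s|\le1$, let $\pi_s(du)=e^{s\tau u-\psi(s\tau)}\pi(du)$, and let $P_s$ be the corresponding product law. Let $Q_s$ be the quantile function of $\pi_s$, applied to vectors coordinatewise. It is nondecreasing in $s$, so the sets

$$A_s=\{v\in(0,1)^n:\mu(Q_s(v))>y\}$$

increase with $s$. Their volumes are $|A_s|=P_s(\mu(U)>y)$.

A *$\beta$-refresh* of $v$ treats the coordinates independently. It keeps each with probability $\beta$ and otherwise replaces it by a new uniform variable. Its transition operator $T_\beta$ is self-adjoint, and $T_\beta T_{\beta'}=T_{\beta\beta'}$.

**Tests.** To *test* an input $x$, we average $\lceil L^2\rceil$ evaluations at $x$. The input *passes* if the average exceeds $y-1/2$.

**One run.** The parameters are $\delta,h\in(0,1)$, an integer $m$, and a guess $\bar p=e^{-a^2L}$ with $0\le a\le1$. Let $\mathcal G=\{0,\delta,2\delta,\dots\}\cap[0,a]$. The *score* of a point $v$ is obtained by testing $Q_s(v)$ for every $s\in\mathcal G$ and setting

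$$\hat w=\max\left(\{1\}\cup\{e^{(a-s)^2L}:s\in\mathcal G,\ Q_s(v)\text{ passes}\}\right). \tag{3}$$

Thus a point scores highly if a small tilt is enough to carry it into the event.

1. Generation 0 is one particle of mass 1, placed uniformly in $(0,1)^n$.
2. In generations $0,\dots,m-1$, each particle computes its score $\hat w$. If it has position $v$ and mass $W$, it leaves a Poisson number of children with mean $W\hat w$. Each child has mass $1/\hat w$ and is placed at an independent $(1-h)$-refresh of $v$.
3. The run returns the total mass of the particles $v$ in generation $m$ for which $Q_0(v)$ passes a test.

**Combining runs.** A *batch* is the average of $M$ independent runs. It is abandoned, with value zero, if it would need more than $Me^{\delta L}$ tests. For each $j=0,\dots,\lfloor L/\log2\rfloor$, let $\hat p_j$ be the median of $\lceil L^2\rceil$ independent batches with guess $2^{-j}$. We report $\min(\hat p_j,1)$ for the smallest $j$ with $\hat p_j>2^{-j}/4$, and zero if there is no such $j$. All runs can proceed in parallel, so there are $m+1$ stages.

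## 3 MAIN RESULTS

### 3.1 The Optimal Exponent

**Theorem 1** Under Assumptions 1–3, as $L\to\infty$ and $L/n\to0$,

$$\frac{\log N(n,L)}{L}\to\rho=\left(\frac{\sqrt{\gamma_2}-\sqrt{\gamma_1}}{\sqrt{\gamma_2}+\sqrt{\gamma_1}}\right)^2.$$

For each $\eta>0$, the procedure of Section 2 can be tuned to satisfy (2) on $\Sigma_n(L)$ with at most $e^{(\rho+\eta)L}$ evaluations, whenever $L$ and $n/L$ are large enough. Its number of stages does not depend on $n$ or $L$.

No relation between $L$ and $n$ is needed beyond $1\ll L\ll n$. In particular, the bound on the number of evaluations has no hidden factor that grows with $n$.

### 3.2 Levels Proportional to $n$

For $L=cn$ with $c$ small and $n$ large, Theorem 1 places the exponent as close to $\rho$ as we please. In the scaling of Lam (2012), exponential cost is unavoidable at every level.

**Theorem 2** Suppose that Assumptions 1–3 hold and that $\psi'(\theta)\to\infty$ at the right end of the domain of $\psi$. Let $y=cn$ with $c>0$. There is $c'>0$ such that the following holds for large $n$. Every scheme satisfying (2) for all $\mu\in\Sigma_n$ with $\mu(0)=0$ makes at least $e^{c'n}$ evaluations in expectation when

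$$\mu(u)=\frac{2\gamma_1\gamma_2}{\gamma_1+\gamma_2}\sum_{i=1}^nu_i.$$

This function belongs to Lam's class. The exponential cost is spent on verifying that the box contains nothing more.

### 3.3 Comparison to Single-Stage Schemes

Single-stage schemes include importance samplers with a fixed proposal and a fixed number of evaluations per sample. The mixtures of Glasserman and Juneja (2008) are examples of such proposals.

**Theorem 3** Under Assumptions 1–3, as $L\to\infty$ and $L/n\to0$,

$$\frac{\log N_1(n,L)}{L}\to\rho_1=\left(\frac{\gamma_2-\gamma_1}{\gamma_2+\gamma_1}\right)^2.$$

The upper bound uses only samples from the exponentially tilted laws $P_s$.

The tilt used is $\omega$ times the classical tilt for a sum with the same tail probability. No other single-stage design has a better exponent, but adaptation divides the exponent by $\rho_1/\rho=(1+\omega)^2$. For $\gamma_2/\gamma_1=2$, the two exponents are $1/9$ and about $0.029$.

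## 4 DISCUSSION

The numbers $\sqrt{\rho_1}$ and $\sqrt\rho$ are the classical convergence factors of steepest descent and conjugate gradients at condition number $\gamma_2/\gamma_1$. The ratio enters our upper bounds through a form of the Kantorovich inequality, (12) below. We know of no reduction between the two problems.

The hard instances are continuously differentiable, and the proofs of the lower bounds remain valid if each evaluation returns the exact value and gradient. The upper bounds are asymptotic, and we have not quantified their $o(1)$ terms. We also leave open the exact exponent when $L/n$ tends to a positive constant, and the exponent for exactly two stages.

## 5 PROOFS

Except in the proof of Theorem 2, limits are taken as $L\to\infty$ and $L/n\to0$. "Eventually" means for all large enough $L$ and $n/L$. Error terms are uniform in $\mu$, $y$, and the parameters in their stated ranges, but may depend on $\delta$ and on the constants of the model. We often use

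$$n\tau^2=2L,\qquad n\psi(s\tau)=s^2L+o(L).$$

### 5.1 Main Proof

We first state four estimates and deduce the upper bounds from them. The lower bounds are proved in Section 5.5.

**Lemma 1** There is $C=C(\pi,\gamma_1)>0$ such that, eventually, for $|s|\le1$ and $d\ge0$,

$$P_s(\mu(U)>y-d)\le e^{C\tau(d+1)}\max\{|A_s|,e^{-4L}\}.$$

In particular, if $\bar p\ge\max(p,e^{-L})$, then

$$P(y-1<\mu(U)\le y)=o(\bar p). \tag{4}$$

**Lemma 2** If $0\le s\le a\le1$ and an event $B$ has $P_0(B)\le2e^{-a^2L}$, then $P_s(B)\le e^{-(a-s)^2L+o(L)}$.

The next result bounds the second moment contributed by points that remain outside the event after an additional tilt.

**Theorem 4** For every $\delta\in(0,1)$ there is $h_0(\delta)\in(0,1)$ such that the following holds eventually. Let $h\in[0,h_0]$, $\beta\in(0,1]$, $-1\le s\le t\le1$ and $a\in[0,2]$, and suppose $|A_s|\le e^{-a^2L}$. Put $b=(1-\delta)\beta$ and $r=\omega(t-s)$. Then

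$$\int_{A_t^c}T_{1-h}\big[(T_\beta1_{A_s})^2\big]\le\exp\left\{L\left[-(2-\beta)a^2-\frac{b\,r^2}{1-b}+\delta\right]\right\}, \tag{5}$$

and the right side is at most

$$\exp\{L[-2a^2+(a-r)^2+5\delta]\}. \tag{6}$$

If $t=s$, the integral may be taken over the whole cube.

For the single-stage scheme we need to know that the rare event forces the sum to be large.

**Theorem 5** Fix $\delta\in(0,1)$. If $\sqrt\delta\le a\le1$ and $p\le e^{-a^2L}$, then

$$P\big(\mu(U)>y,\ S_n<(\omega a-\delta)n\tau\big)\le e^{-(a^2+\delta^2)L+o(L)}.$$

Say that a test *errs* if it passes an input with $\mu(x)\le y-1$ or fails one with $\mu(x)>y$. By Assumption 3 and Chernoff's bound, each test errs with conditional probability at most $e^{-c_3L^2}$, for a constant $c_3>0$. For the analysis we use *corrected* tests, in which every erroneous outcome is reversed.

**Lemma 3** Let $M=e^{O(L)}$. Suppose that, with corrected tests and whenever $p\le\bar p$, a run uses $e^{o(L)}$ tests in expectation and returns $R+R'$, where

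$$|ER-p|+E|R'|=o(\bar p),\qquad \operatorname{Var}R=o(M\bar p^2).$$

Then the rule for combining runs in Section 2 has relative mean square error $o(1)$ on $\Sigma_n(L)$, and uses at most $Me^{\delta L+o(L)}$ evaluations.

*Proof.* The count follows from the cap on each batch. Fix $\eta\in(0,1/8)$, and let $j_0$ satisfy $2^{-j_0-1}<p\le2^{-j_0}$. Since $p\ge e^{-L}$, this is one of the indices used.

Take $j\le j_0$ and use corrected tests. By the inequalities of Chebyshev and Markov, with probability $1-o(1)$ a batch is not abandoned and lies within $\eta2^{-j}$ of $p$. Apply Hoeffding's inequality to the medians and a union bound to the $e^{O(L)}$ tests. For the actual procedure, this gives

$$|\hat p_j-p|\le\eta2^{-j}\quad\text{for all }j\le j_0,$$

except with probability at most $e^{-c_4L^2}$, for some $c_4>0$.

On this event $\hat p_{j_0}>2^{-j_0}/4$, so the selected index $j$ is at most $j_0$. It satisfies $p\ge2^{-j}/8$, so the relative error is at most $8\eta$. Off the event, the relative error is at most $e^L$. The relative mean square error is therefore at most $64\eta^2+o(1)$, and $\eta$ is arbitrary. □

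*Proof of the upper bound in Theorem 1.* Fix $\delta$. Take $h=h_0(\delta)$, choose $m$ with $(1-h)^m\le\delta$, and let $M=\lceil e^{(\rho+8\delta)L}\rceil$. We verify the conditions of Lemma 3 for a guess $\bar p=e^{-a^2L}\ge p$.

Let $w(v)$ be the score (3) when passing means $\mu>y$, and let $w^+(v)$ be the score when it means $\mu>y-1$. With corrected tests, $w\le\hat w\le w^+$.

Whatever its score, a particle leaves children whose expected total mass equals its own mass. Since refreshing preserves the uniform law, every generation satisfies

$$E\sum_{\text{particles}}Wf(v)=\int f\qquad\text{for all }f\ge0. \tag{7}$$

The expected size of each generation is thus at most $\int w^+$. By (4) and Lemma 2,

$$\int w^+\le1+\sum_{s\in\mathcal G}e^{(a-s)^2L}P_s(\mu(U)>y-1)\le e^{o(L)}.$$

Each particle uses at most $\delta^{-1}+1$ tests, so the condition on the number of tests holds.

Let $R$ be the mass of generation $m$ in $A_0$, and let $R'\ge0$ be the rest of the output. By (7) and (4), $ER=p$ and $ER'=o(\bar p)$.

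To bound the variance, put $f_k=T_{(1-h)^{m-k}}1_{A_0}$. The sums $\sum Wf_k(v)$ over generation $k$ form a martingale ending at $R$. Given its score, a particle contributes to the next sum a compound Poisson variable with mean $Wf_k(v)$ and variance $W\hat w^{-1}T_{1-h}[f_{k+1}^2](v)$. Hence, by (7),

$$\operatorname{Var}R\le\int f_0^2+\sum_{k=1}^m\int\frac{T_{1-h}[f_k^2]}{w}. \tag{8}$$

The first term is at most $\bar p^2e^{2\delta L}$, by (5) with $s=t=0$. For the others we use

$$\frac1w\le e^{-a^2L}+\sum_{t\in\mathcal G}e^{-(a-t)^2L+2\delta L}\,1_{A_t^c}. \tag{9}$$

To check (9), note that $w=e^{a^2L}$ on $A_0$. For $v\notin A_0$, let $t$ be the largest point of $\mathcal G$ with $v\notin A_t$. Either $t+\delta\in\mathcal G$ and $w(v)=e^{(a-t-\delta)^2L}$, or $a-t<\delta$ and $w(v)=1$. In both cases $w(v)\ge e^{(a-t)^2L-2\delta L}$.

Now insert (9) into (8) and apply (6) with $s=0$. We have

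$$(a-\omega t)^2-(a-t)^2=2(1-\omega)at-(1-\omega^2)t^2\le\frac{1-\omega}{1+\omega}\,a^2\le\rho.$$

Each integral in the sum in (8) is therefore at most $(\delta^{-1}+2)\bar p^2e^{(\rho+7\delta)L}$. It follows that $\operatorname{Var}R=o(M\bar p^2)$. Lemma 3 gives (2) with at most $e^{(\rho+9\delta)L+o(L)}$ evaluations, and $\delta$ is arbitrary. □

*Proof of the upper bound in Theorem 3.* We keep the rule for combining runs, take $M=\lceil e^{(\rho_1+3\delta)L}\rceil$, and change the run. Given the guess $\bar p=e^{-a^2L}$, put $s=\omega a$ if $a\ge\sqrt\delta$, and $s=0$ otherwise. Draw $U$ from $P_s$. Return the likelihood ratio $\Lambda=e^{-s\tau S_n+n\psi(s\tau)}$ if $U$ passes a test, and zero otherwise. This scheme has one stage.

Suppose $p\le\bar p$. If $a<\sqrt\delta$, take $R=1\{\mu(U)>y\}$, whose variance is at most $\bar p\le\bar p^2e^{\delta L}$. Otherwise we truncate for the analysis, as in Chatterjee and Diaconis (2018), and take

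$$R=\Lambda\,1\{\mu(U)>y,\ S_n\ge(\omega a-\delta)n\tau\}.$$

Then $ER\le\bar p$ and $R\le e^{(-\omega^2a^2+2\delta)L+o(L)}$, so $ER^2\le\bar p^2e^{(\rho_1+2\delta)L+o(L)}$.

In both cases, (4) and Theorem 5 show that $p-ER$ and the mean of the remainder $R'\ge0$ are $o(\bar p)$. Lemma 3 applies, and $\delta$ is arbitrary. □

### 5.2 Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Choose $u_-<u_+$ such that $I_-=(-\infty,u_-]$ and $I_+=[u_+,\infty)$ have positive probability under $\pi$. The numbers $\alpha_\pm=\pi_s(I_\pm)$ are eventually bounded away from zero. Put $d_0=\gamma_1(u_+-u_-)$ and $B_x=\{\mu(U)>x\}$. By Assumption 1 and independence,

$$P_s(B_{x-d_0}\mid U_i\in I_-)\le P_s(B_x\mid U_i\in I_+).$$

Let $K_\pm$ count the coordinates in $I_\pm$. Averaging over $i$ gives

$$\frac{E_s[K_-;B_{x-d_0}]}{n\alpha_-}\le\frac{E_s[K_+;B_x]}{n\alpha_+}. \tag{10}$$

For any event $B$ of positive probability and any real $\theta$, Jensen's inequality and Hoeffding's lemma give

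$$\exp\{\theta E_s[K_\pm-n\alpha_\pm\mid B]\}\le e^{n\theta^2/8}/P_s(B).$$

Optimizing over $\theta$, we obtain

$$\left|\frac{E_s[K_\pm;B]}{n\alpha_\pm}-P_s(B)\right|\le\frac{P_s(B)}{\alpha_\pm}\sqrt{\frac{\log(1/P_s(B))}{2n}}\le C'\tau\max\{P_s(B),e^{-4L}\}.$$

The last step uses that $z\sqrt{\log(1/z)}$ increases for small $z$. The final bound also holds for null events.

With $J(x)=\max\{P_s(B_x),e^{-4L}\}$, inequality (10) now yields $(1-C'\tau)J(x-d_0)\le(1+C'\tau)J(x)$. Iterating $\lceil d/d_0\rceil$ times proves the lemma. □

*Proof of Lemma 2.* Split according to whether $S_n>an\tau$. Chernoff's bound on the first part and the likelihood ratio on the second give

$$P_s(B)\le e^{n\psi(a\tau)-n\psi(s\tau)-(a-s)an\tau^2}+e^{san\tau^2-n\psi(s\tau)}P_0(B).$$

Both terms are at most $e^{-(a-s)^2L+o(L)}$. □

### 5.3 Proof of Theorem 4

Let $V$ be uniform on $(0,1)$ and let $V'$ be a $(1-h)$-refresh of it. Put

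$$X=Q_s(V),\qquad Y=Q_t(V'),\qquad q=\frac2{2-\beta},\qquad\lambda=\frac{b\,(t-s)\tau}{(1-b)(\gamma_1+\gamma_2)}.$$

Here $1<q\le2$ and $0\le\lambda=O(\tau)$. With $C$ from Lemma 1, fix $K=K(\delta)$ such that $(\lambda+2C\tau)\gamma_2\le K\tau$ for all admissible parameters.

**Step 1: one coordinate.** Let $f:\mathbb R\to\mathbb R$ have all its difference quotients in $[\gamma_1,\gamma_2]$, and let $\phi$ be $K\tau$-Lipschitz. We claim that, if $h_0$ is small enough, then eventually

$$\Big\|e^{-\lambda f(Y)}\big(\beta e^{\phi(X)}+(1-\beta)Ee^{\phi(X)}\big)\Big\|_2\le e^{\Delta}\,\big\|e^{\phi(X)-\lambda f(X)}\big\|_q, \tag{11}$$

where

$$\Delta=\tau^2\left(-\frac{b\,r^2}{4(1-b)}+\frac\delta8\right).$$

Adding constants to $f$ or $\phi$ multiplies both sides by the same factor, so assume $Ef(X)=E\phi(X)=0$. Write $\Phi=\phi(X)$, $\Gamma=\lambda f(X)$ and $\Gamma'=\lambda f(Y)$. These variables are bounded in absolute value by $O(\tau)(1+|X|+|Y|)$, and $X,Y$ have a uniformly bounded exponential moment. We may therefore expand exponentials to second order, with expected remainder $O(\tau^3)$. Expanding in the tilt parameter also gives

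$$E\Gamma'=\lambda(t-s)\tau\operatorname{Cov}(f(X),X)+O(\tau^3).$$

Up to $O(\tau^3)$, the logarithms of the left and right norms in (11) are then

$$\frac{1+\beta^2}2E\Phi^2-2\beta E[\Phi\Gamma']+E\Gamma'^2-E\Gamma'\qquad\text{and}\qquad\frac{E(\Phi-\Gamma)^2}{2-\beta}.$$

The laws $\pi_{\pm1}$ converge to $\pi$ weakly and in second moment. Hence $\|Q_t-Q_s\|_2\le\|Q_1-Q_{-1}\|_2\to0$, and so $\|Y-X\|_2\le\sqrt{2h}+o(1)$. Replacing $\Gamma'$ by $\Gamma$ in the two quadratic terms thus costs $\tau^2(O(\sqrt h)+o(1))$.

We next apply, with $x=\Phi$ and $z=\Gamma$, the identity

$$\frac{1+\beta^2}2x^2-2\beta xz+z^2-\frac{(x-z)^2}{2-\beta}=\frac{1-\beta}\beta z^2-\frac{(1-\beta)^2}{2\beta(2-\beta)}(\beta x-2z)^2.$$

Since $(1-\beta)/\beta\le(1-b)/b$, the definition of $\lambda$ shows that the difference of the two logarithms is at most

$$\frac{1-b}b\lambda^2\Big[\operatorname{Var}f(X)-(\gamma_1+\gamma_2)\operatorname{Cov}(f(X),X)\Big]+\tau^2\big(O(\sqrt h)+o(1)\big).$$

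The functions $f(x)-\gamma_1x$ and $\gamma_2x-f(x)$ are both nondecreasing, so their covariance is nonnegative. This says that

$$\operatorname{Var}f(X)-(\gamma_1+\gamma_2)\operatorname{Cov}(f(X),X)\le-\gamma_1\gamma_2\operatorname{Var}X. \tag{12}$$

Finally, $\operatorname{Var}X\to1$ and

$$\frac{1-b}b\lambda^2\gamma_1\gamma_2=\frac{\tau^2\,b\,r^2}{4(1-b)}.$$

Choosing $h_0$ so that the $O(\sqrt h)$ term is at most $\delta/16$ proves (11).

**Step 2: all coordinates.** Take $n$ independent copies of $(V,V',X,Y)$, and now let these letters denote the resulting vectors. Define

$$F_0(x)=\exp\{\lambda(\mu(x)-y)-2C\tau(y-\mu(x))_+\}\ \ge\ 1\{\mu(x)>y\}.$$

Obtain $F_i$ from $F_{i-1}$ by applying $F\mapsto\beta F+(1-\beta)\int F\,d\pi_s$ in coordinate $i$. The function $\log F_0$ is $K\tau$-Lipschitz in coordinate $i$. Averaging over other coordinates preserves this property, so $\log F_{i-1}$ has it too. Put

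$$G_i=e^{-\lambda[\mu(Y_1,\dots,Y_i,X_{i+1},\dots,X_n)-y]}\,F_i(X).$$

Write $L^q(I)$ for the norm over the copies with index in $I$, the others being held fixed. By (11), $\|G_i\|_{L^2(i)}\le e^\Delta\|G_{i-1}\|_{L^q(i)}$. Since $q\le2$, Minkowski's integral inequality gives

$$\|G_i\|_{L^2(\le i)}\le e^\Delta\big\|\,\|G_{i-1}\|_{L^q(i)}\big\|_{L^2(<i)}\le e^\Delta\big\|\,\|G_{i-1}\|_{L^2(<i)}\big\|_{L^q(i)}.$$

Taking the $L^q(>i)$ norm and iterating, we get $\|G_n\|_2\le e^{n\Delta}\|G_0\|_q$.

**Step 3: the two ends.** We have $G_n\ge1\{V'\notin A_t\}\,T_\beta1_{A_s}(V)$, so $\|G_n\|_2^2$ bounds the integral in (5). If $t=s$, then $\lambda=0$ and the indicator can be omitted.

At the other end, $G_0=e^{-2C\tau(y-\mu(X))_+}\le1$. By Lemma 1, eventually

$$EG_0=\int_0^\infty2C\tau e^{-2C\tau x}P_s(\mu(U)>y-x)\,dx\le3e^{-a^2L}.$$

Thus $\|G_0\|_q^2\le9e^{-(2-\beta)a^2L}$. Since $2n\Delta=L[-br^2/(1-b)+\delta/2]$, we obtain (5).

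The bound (6) follows from $(\beta-b)a^2\le4\delta$ and

$$(a-r)^2-ba^2+\frac{br^2}{1-b}=\frac{((1-b)a-r)^2}{1-b}\ge0.\qquad\square$$

### 5.4 Proof of Theorem 5

On $\{S_n<(\omega a-\delta)n\tau\}$ we have $dP_0/dP_{-\delta}\le e^{(2\omega a\delta-\delta^2)L+o(L)}$. It therefore suffices to show that

$$|A_{-\delta}|\le e^{-(a+\omega\delta)^2L+o(L)}. \tag{13}$$

Suppose (13) fails. Then, along some sequence of instances, $|A_{-\delta}|=e^{-z^2L}$ with $a\to a_*>0$ and $0\le z\to z_*<a_*+\omega\delta$. In particular, $z\le2$ eventually. Choose $t\in(-\delta,0)$ such that $r=\omega(t+\delta)$ satisfies $|z_*-r|<a_*$. Then choose $\delta'\in(0,1)$ so small that

$$(z_*-r)^2+5\delta'<a_*^2,\qquad\frac{1-\delta'}{\delta'}\omega^2t^2-\delta'\ge5.$$

We apply Theorem 4 with $\delta'$ in place of $\delta$. Let $h=h_0(\delta')$ and choose $m$ with $(1-h)^m\le\delta'$. Let $V_0,\dots,V_m$ be the stationary chain of $(1-h)$-refreshes on the cube. Suppose $V_0\in A_{-\delta}$. By considering the first exit from $A_t$, we see that one of the following occurs:

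1. For some $k$, $V_{k-1}\in A_t$ and $V_k\notin A_0$.
2. For some $k\ge1$, $V_k\in A_0\setminus A_t$.
3. $V_m\in A_0$.

For each $k$, the first event has probability at most $e^{-5L}$. This is (5) for the pair of tilts $(t,0)$, with $\beta=1$ and with $0$ in place of $a$.

For the second event, the Cauchy–Schwarz inequality and (6), with $0$ in place of $h$, give

$$P(V_0\in A_{-\delta},\ V_k\in A_0\setminus A_t)\le|A_0|^{1/2}\big\|1_{A_t^c}T_{(1-h)^k}1_{A_{-\delta}}\big\|_2\le e^{-z^2L+\frac L2[(z-r)^2-a^2+5\delta']}.$$

The same bound holds for $P(V_0\in A_{-\delta},V_m\in A_0)$, by the whole-cube case of (5) with $\beta=(1-h)^m\le\delta'$. Adding these bounds and dividing by $|A_{-\delta}|=e^{-z^2L}\ge e^{-4L}$, we get

$$1\le me^{-L}+(m+1)e^{\frac L2[(z-r)^2-a^2+5\delta']}\to0.$$

This contradiction proves (13). □

### 5.5 Proofs of the Lower Bounds

We may assume that evaluations are exact, since a scheme can add the noise itself.

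**The hidden function.** Let $g=2\gamma_1\gamma_2/(\gamma_1+\gamma_2)$. Let $\xi_1,\dots,\xi_n$ be i.i.d., with $g(1+\xi_i)$ equal to $\gamma_2$ with probability $\gamma_1/(\gamma_1+\gamma_2)$ and to $\gamma_1$ otherwise. Then

$$E\xi_i=0,\qquad\ell^2:=E\xi_i^2=\omega^{-2}-1.$$

Let $B$ be twice the largest possible value of $|\xi_i|$. For $\theta>0$, define

$$\chi(u)=\operatorname{sign}(u)\frac{1-e^{-\theta B|u|}}{\theta B},\qquad H_i(u)=\frac1\theta\log\big(1+\theta\xi_i\chi(u)\big).$$

For $u\in\mathbb R^n$, put $H(u)=\sum_iH_i(u_i)$ and $S(u)=\sum_iu_i$. We use three properties of this construction.

First, $0<\chi'=1-\theta B|\chi|\le1+\theta\xi_i\chi$, so $H_i'$ lies between $0$ and $\xi_i$. Consequently $g(S+f(H))\in\Sigma_n$ for every $f$ with $0\le f'\le1$.

Second, $E_\xi e^{\theta H(u)}=1$ for every input $u$, however large. Hence

$$P_\xi(H(u)>x)\le e^{-\theta x}. \tag{14}$$

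Third, $|\theta\xi_i\chi|\le1/2$, $|\chi(u)|\le|u|$ and $|\chi(u)-u|\le\theta Bu^2/2$. It follows that

$$H_i(u)=\xi_iu+O(\theta u^2),\qquad H_i(u)=\xi_i\chi(u)-\tfrac12\theta\xi_i^2u^2+O(\theta^2|u|^3). \tag{15}$$

Fix a $C^1$ function $\varphi$ that vanishes on $(-\infty,0]$ and satisfies $0\le\varphi'\le1$ and $x_+-1\le\varphi(x)\le x_+$. Call a deterministic sequence of realizations of $\xi$ *balanced* if $n^{-1}\sum\xi_i\to0$. Since $\xi_i$ takes only two values, this implies $n^{-1}\sum\xi_i^2\to\ell^2$.

**Lemma 4** Along a sequence with $n\to\infty$, let $\mu_0,\mu_1$ be functions depending on $\xi$, with $P_\xi(\mu_0(u)\ne\mu_1(u))\le\alpha$ for every $u$. Suppose that a scheme has the following properties.

1. Its list of inputs, when run on $\mu_0$, is independent of $\xi$ and has expected length $N$.
2. For every balanced sequence, it eventually satisfies (2) at both $\mu_0$ and $\mu_1$.

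If $p(\mu_1)/p(\mu_0)\to\infty$ for every balanced sequence, then $\liminf N\alpha>0$.

*Proof.* Suppose $N\alpha\to0$ along a subsequence. Run the scheme on both functions with the same internal randomness. Averaged over $\xi$, the two runs differ with probability at most $N\alpha$. By Markov's inequality and the law of large numbers, there is a balanced sequence for which they differ with probability $o(1)$.

Write $p_i=p(\mu_i)$. At $\mu_0$, (2) gives $E\hat p^2\le4p_0^2$, so $\hat p\le\sqrt{p_0p_1}$ with probability $1-o(1)$. The same then holds at $\mu_1$. The relative mean square error at $\mu_1$ is thus at least $1-o(1)$, which contradicts $\epsilon<1$. □

**A moderate deviations estimate.** Fix $\kappa>0$, and put

$$\theta=\kappa\tau/\ell,\qquad D=H-\tfrac12\kappa\ell n\tau.$$

By (14), $P_\xi(D(u)>0)\le e^{-\kappa^2L}$ for every $u$.

Now fix a balanced sequence and let $U$ be random. Define

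$$W_1=\frac{S_n}{n\tau},\qquad W_2=\frac{D(U)}{\ell n\tau}+\kappa.$$

Since $E\chi(U_1)=O(\theta)$, (15) gives $EH(U)=-\frac12n\theta\ell^2+o(n\theta)$, and so $EW_2\to0$. By (15) again, the covariance matrix of $(S_n,H(U)/\ell)/\sqrt n$ tends to the identity. Expanding each factor of the moment generating function to second order, with total error $O(n\tau^3)=o(L)$, we find

$$\frac1L\log Ee^{L(\lambda_1W_1+\lambda_2W_2)}\to\frac{\lambda_1^2+\lambda_2^2}4\qquad\text{for all }\lambda_1,\lambda_2\in\mathbb R.$$

The limit is finite and smooth. By the Gärtner–Ellis theorem (Dembo and Zeitouni 1998, Theorem 2.3.6), $(W_1,W_2)$ satisfies the large deviations principle with speed $L$ and rate $x_1^2+x_2^2$. In particular, a half-plane or wedge at distance $d$ from the origin has probability $e^{-d^2L+o(L)}$. This remains true if its sides are moved by $o(1)$. Since $n\tau\to\infty$, we may replace $\varphi(D)$ by $D_+$ when computing the exponents below.

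*Proof of the lower bound in Theorem 1.* Let $0<\kappa<\sqrt\rho$, and choose $x<1$ with $\kappa<x\sqrt\rho$. Put

$$\mu_0=y+g(S-xn\tau),\qquad\mu_1=\mu_0+g\varphi(D).$$

Both functions lie in $\Sigma_n$, they agree where $D\le0$, and $\mu_0$ does not depend on $\xi$. We have $p(\mu_1)\ge p(\mu_0)=e^{-x^2L+o(L)}$, so both eventually lie in $\Sigma_n(L)$.

The event for $\mu_1$ contains $\{W_1+\ell(W_2-\kappa)>x+o(1)\}$. The distance of this half-plane from the origin tends to $\omega(x+\ell\kappa)$. This is less than $x$, because $\ell\sqrt\rho=\omega^{-1}-1$. Hence $p(\mu_1)/p(\mu_0)\to\infty$.

Lemma 4 gives $\liminf L^{-1}\log N(n,L)\ge\kappa^2$. Let $\kappa\uparrow\sqrt\rho$. □

*Proof of the lower bound in Theorem 3.* Let $0<\kappa<\sqrt{\rho_1}=\ell\omega$, and put

$$\mu_1=y+g(S-\omega n\tau+D),\qquad\mu_0=\mu_1-g\varphi(D).$$

Again both lie in $\Sigma_n$ and agree where $D\le0$. Now $\mu_0$ depends on $\xi$, but the inputs of a single-stage scheme do not.

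The event for $\mu_1$ is the half-plane $\{W_1+\ell(W_2-\kappa)>\omega\}$. Up to $o(1)$, the event for $\mu_0$ is its intersection with $\{W_1>\omega\}$. This is a wedge with vertex

$$(\omega,\kappa)=(\omega-\kappa/\ell)\,(1,0)+(\kappa/\ell)\,(1,\ell).$$

The vertex is a positive combination of the two inward normals, so it is the point of the closed wedge nearest the origin. Thus $p(\mu_0)=e^{-(\omega^2+\kappa^2)L+o(L)}$, which eventually exceeds $e^{-L}$. The half-plane is strictly nearer the origin, since $(\omega,\kappa)$ is not parallel to $(1,\ell)$. Hence $p(\mu_1)/p(\mu_0)\to\infty$.

Apply Lemma 4 and let $\kappa\uparrow\sqrt{\rho_1}$. □

*Proof of Theorem 2.* Here $n\to\infty$, and $\theta$ is a small constant chosen below. Put

$$\mu_0=gS,\qquad\mu_1=g\big(S+\varphi(H-\theta n)\big).$$

Both lie in $\Sigma_n$ and vanish at the origin. By (14), they differ at any given input with probability at most $e^{-\theta^2n}$.

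Let $I$ be the Legendre transform of $\psi$, and let $x=c/g$. By steepness, $I$ is smooth near $x$ and $I'(x)>0$. Also $0<p(\mu_0)\le e^{-nI(x)}$. Set $x_i=x+\eta\xi_i-\eta^{3/2}$, and fix $\eta>0$ so small that

$$\bar I:=E_\xi I(x_1)=I(x)-I'(x)\eta^{3/2}+O(\eta^2)<I(x)$$

and

$$E_\xi[(1+\xi_1)x_1]=x+\eta\ell^2-\eta^{3/2}>x.$$

Fix a balanced sequence and tilt each $U_i$ exponentially to have mean $x_i$. By (15),

$$\frac{\mu_1(U)}{gn}\ge\frac1n\sum_i(1+\xi_i)U_i-O(\theta)\Big(1+\frac1n\sum_iU_i^2\Big)-\frac1n.$$

If $\theta$ is small enough, the right side exceeds $x$ with tilted probability tending to one. Under the tilted law, the log-likelihood ratio divided by $n$ tends to $\bar I$ in probability. Therefore $p(\mu_1)\ge e^{-n\bar I-o(n)}$, and $p(\mu_1)/p(\mu_0)\to\infty$. Lemma 4 proves the theorem with any $c'\in(0,\theta^2)$. □
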